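\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fg}{\mathfrak{g}}

\begin{document}

\title{\bf The Minimax Price of Predictor-Specific Knots for Estimating a Constant Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictor-specific knots are meant to let a simple coefficient of a varying coefficient model be fitted accurately when the other coefficients are complicated. We determine how far this is possible. One coefficient is constant. The others are piecewise polynomials whose lowest possibly discontinuous derivative has order $\nu$, and they use $J$ unknown knot sets, each with segments of length at least $m$. We assume Gaussian errors of known variance, an equally spaced conditioner, and a fixed number of nonrandom predictors that are bounded, bounded away from zero and locally non-collinear. For every $m$ between a constant and the sample size $n$, the minimax mean squared error for the constant coefficient is of exact order
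\[
n^{-1}\left(1+n/m^{2\nu+3}\right)^{2J/(2J+1)},
\]
and a linear time algorithm attains it. For short segments, every additional knot set therefore costs a power of $n$, although the number of parameters changes only by a constant factor. The lower bound rests on a determinantal extension of the Pad\'e approximants of the exponential function.
\end{abstract}

\section{Introduction}

In many regression studies one effect is of interest, and the remaining predictors are included as adjustments. The varying coefficient model \citep{HT93},
\[
y=\sum_{j=1}^p\beta_j(u)x_j+\epsilon,
\]
lets these adjustments change with a conditioner $u$ such as time. \citet{WJL22} fit it by splines whose knots are chosen from the data, subject to a minimal segment size. Their global method uses one knot set for all predictors, and their predictor-specific method uses a separate set for each. In their simulations the second method gains most on the coefficients that need few knots. This suggests asking whether a coefficient that needs no knots at all can be estimated as well as if the knots of the others were known.

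There are several positive answers in other settings. For smooth coefficients, \citet{FZ99} estimate the smoother one at its own rate, and \citet{Sp88} and \citet{FH05} estimate constant coefficients at the parametric rate. \citet{BP98} do the latter in the presence of a fixed number of structural breaks. Minimax theory has mostly addressed the whole regression function \citep{KP15,GHZ20} or the knot locations \citep{YCX22}. The closest minimax results we know for a scalar parameter are the following two. \citet{HNX23} estimate the noise variance under a step function with a minimal segment size, with optimality among equivariant unbiased quadratic estimators. \citet{KG24} estimate a Gaussian location when $k$ observations have arbitrary mean shifts, and find the squared rate $k^2/\{n^2\log(ek^2/n)\}$ for $\sqrt n<k\le n/4$.

None of these results covers a regression coefficient in the presence of many unknown, separated knots, or distinguishes shared from separate knots. A count of parameters suggests that the distinction affects only constants when $p$ is fixed.

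In this paper we show that it affects the exponent. Under the Gaussian fixed-design assumptions of Section~\ref{sec:model}, we find the minimax risk for a constant coefficient up to constant factors. The result covers every degree and smoothness, every number $J$ of knot sets, and every segment size $m$ above a constant. For bounded $m$ the root mean squared error is of order $n^{-1/(4J+2)}$. This is also the rate for the mixing distribution of a mixture with $J+1$ components \citep{HK18,WY20}, and we borrow from that literature the use of moment matching and Hermite expansions. The new difficulty is that a least favourable prior must be able to put a knot at almost any location while keeping knots apart, so we cannot build it from independent blocks. We match moments along the whole sequence at once, and bound the distance between the two resulting dependent mixtures through Fisher information. The proofs are in the appendices.

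\section{Estimating one coefficient under unknown knots}

\subsection{Knot sets with a minimal segment size}
\label{sec:model}
We scale the conditioner so that $u_i=i$, and observe
\begin{equation}\label{eq:model}
y_i=\theta x_{i,1}+\sum_{j=2}^p\beta_j(i)x_{i,j}+\epsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The vectors $X_i=(x_{i,1},\ldots,x_{i,p})^T$ are nonrandom, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma$ known. Predictors $2,\ldots,p$ are divided into $J\ge1$ known nonempty groups, and the members of a group share their knots. Global knots correspond to $J=1$ and predictor-specific knots to $J=p-1$. Fix integers $0\le\nu\le D$.

\begin{definition}\label{def:class}
For an integer $m$, the class $\Theta_J(m)$ consists of all $(\theta,\beta_2,\ldots,\beta_p)$ of the following form. Each group has a set of knots in $[m,n-m]$, any two at least $m$ apart. Each $\beta_j$ is left-continuous, is a polynomial of degree at most $D$ on every interval between the knots of its group, and has continuous derivatives of all orders below $\nu$.
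\end{definition}

Thus $\nu=0$ allows jumps and $\nu=D$ gives ordinary splines. The coefficients and their changes may be arbitrarily large or small. The number $m$ plays the role of the smallest segment size $m_s$ of \citet{WJL22}. We study
\[
R_J(n,m)=\inf_{\hat\theta}\sup_{\Theta_J(m)}E(\hat\theta-\theta)^2
\]
and compare it with
\[
\rho_J(n,m)=\frac1n\left(1+\frac{n}{m^{2\nu+3}}\right)^{2J/(2J+1)}.
\]

Fix a constant $B\ge 1$ and an integer $r$. Cut the sample into $\lfloor n/r\rfloor$ consecutive \emph{runs} of $r$ observations. For a run with first index $i_0$, let $\mathbf X$ be the $r\times p(D+1)$ matrix with columns $(i-i_0)^dx_{i,j}$ $(d=0,\ldots,D;\ j=1,\ldots,p)$. The run is \emph{regular} if $\|\mathbf Xv\|\ge\|v\|/B$ for all $v$. We use three conditions.
\begin{itemize}
\item[(C1)] $|x_{i,j}|\le B$ for all $i$ and $j$.
\item[(C2)] Each group contains a predictor $j$ with $|x_{i,j}|\ge1/B$ for all $i$.
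\item[(C3)] At most a fraction $1/(32p^2)$ of the runs are not regular.
\end{itemize}
Throughout, $c$, $C$ and $m_0$ are positive constants that depend only on $(p,D,B,r)$.

\subsection{Theoretical limit for all estimators}

\begin{theorem}\label{thm:lower}
Under (C1) and (C2), for $m_0\le m\le n$,
\[
R_J(n,m)\ge c\,\sigma^2\rho_J(n,m).
\]
\end{theorem}

The exponent can be understood informally as follows. Take $\sigma=1$, and consider knots whose signal-to-noise ratio over $m$ observations is $a<1$. If their positions are random, their average effect can imitate a change of order $am^{-\nu-3/2}$ in $\theta$. What exposes the imitation is the spacing constraint: once $J$ knots have been found in a window of length $m$, the rest of the window has none. Each knot is visible only through a quadratic statistic with mean of order $a^2$. Estimates based on $J$ such statistics have error of order $n^{-1/2}a^{-2J}$, and equating the two errors gives $\rho_J(n,m)$.

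The lower bound carries over to a coefficient with knots of its own.

\begin{corollary}\label{cor:varying}
Assume (C1), (C2) and $m_0\le m\le m_1\le n/(\nu+3)$. In \eqref{eq:model}, replace $\theta$ by a function $\beta_1$ as in Definition~\ref{def:class}, with its own knots and segment size $m_1$. Then every estimator satisfies
\[
\sup E\,\frac1n\sum_{i=1}^n\{\hat\beta_1(i)-\beta_1(i)\}^2\ge c\,\sigma^2\rho_J(m_1,m).
\]
\end{corollary}

In particular, the risk $\sigma^2/m_1$ suggested by the number of parameters in $\beta_1$ is out of reach when $m_1/m^{2\nu+3}\to\infty$.

\subsection{A linear time algorithm that attains the limit}
\label{sec:alg}
Put $K=(2J+1)(2J+3)$ and $h=\lfloor m/(Kr)\rfloor$. The estimator does not locate any knot. It is computed in three steps.

\begin{enumerate}
\item Partition the sample. Join $h$ consecutive runs into a \emph{piece}, $2J+3$ pieces into a \emph{block}, and $2J+1$ blocks into a \emph{window}. Keep the complete windows in which at least half of the runs of every piece are regular.

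\item Compute two statistics for each block $k$. In every regular run of the middle piece, regress $y$ on $\mathbf X$ and record the coefficient of the column $x_{i,1}$. Let $T_k$ be the average of these coefficients. On the $2J+2$ outer pieces, let $\mathcal P_0$ be the space of vectors $\sum_{j=1}^pP_j(i)x_{i,j}$ with polynomials $P_j$ of degree at most $D$. Let $\mathcal P_1$ be the larger space in which the polynomials may differ between pieces. With $\Pi$ the orthogonal projection on $\mathcal P_1\cap\mathcal P_0^\perp$, set
\[
W_k=2^{\mathrm{rank}(\Pi)/2}\exp\{-\|\Pi y\|^2/(2\sigma^2)\},\qquad V_k=1-W_k.
\]

\item Combine the blocks. For $s=0,\ldots,J$, let
\[
\hat d_s=\avg W_{k_0}V_{k_1}\cdots V_{k_s},\qquad
\hat t_s=\avg T_{k_0}W_{k_0}V_{k_1}\cdots V_{k_s},
\]
where $\avg$ averages over the kept windows and over ordered tuples of distinct blocks in a window. Let $\hat s$ be the largest $s$ with
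\[
\hat d_s\ge\tfrac14(1+n/m^{2\nu+3})^{-s/(2J+1)},
\]
and return $\hat\theta=\hat t_{\hat s}/\hat d_{\hat s}$. If there is no such $s$, return the median of the $T_k$ in the first kept window.
\end{enumerate}

The statistic $T_k$ is a local version of the differencing estimator of \citet{Ya97}. The factor $W_{k_0}$ discounts a block that appears to contain a knot, and the factors $V_{k_1},\ldots,V_{k_s}$ favour it when the knots appear to be elsewhere. For fixed $(p,D,r)$ the cost is $O(n)$ operations.

\begin{theorem}\label{thm:upper}
Under (C1) and (C3), for $m_0\le m\le n$,
\[
\sup_{\Theta_J(m)}E(\hat\theta-\theta)^2\le C\sigma^2\rho_J(n,m).
\]
Hence $R_J(n,m)\asymp\sigma^2\rho_J(n,m)$ under (C1)--(C3).
\end{theorem}

\section{Examples}

\subsection{Designs that satisfy the conditions}
Let $X_i$ cycle through $p$ linearly independent vectors with entries $\pm1$, as in a rotating assignment of treatments, and take $r=p(D+1)$. Each of the $p$ vectors occurs $D+1$ times in a run, so $\mathbf X$ has full column rank. All runs have the same $\mathbf X$, and (C1)--(C3) hold for a suitable $B$.

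Next, let the $X_i$ be realizations of independent vectors that satisfy (C1) and (C2), with the smallest eigenvalue of $E(X_iX_i^T)$ bounded away from zero. Their laws may depend on $i$. After $i-i_0$ is rescaled by $r$, the matrix $\mathbf X^T\mathbf X/r$ has a uniformly positive definite mean for large $r$, and entries of variance $O(1/r)$. For large fixed $r$, each run is therefore regular with probability at least $1-1/(64p^2)$. By Hoeffding's inequality, (C3) fails with probability exponentially small in $n$. Outside that event both theorems apply conditionally on the design.

\subsection{Global and predictor-specific knots}
Assume (C1)--(C3) and let $m\asymp n^\alpha$ with $0<\alpha\le1$. Then $R_J(n,m)\asymp\sigma^2n^{-\gamma}$, where
\[
\gamma=\min\left\{1,\ \frac{1+2J(2\nu+3)\alpha}{2J+1}\right\}.
\]
If the knots were known, averaging $T_k$ over the blocks without knots would give $\gamma=1$ for every $\alpha$. With unknown knots, $\gamma=1$ exactly when $\alpha\ge1/(2\nu+3)$. This boundary does not depend on $J$, but below it $\gamma$ is strictly decreasing in $J$. Table~\ref{tab} gives values for four predictors.

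\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
& known knots & global & predictor-specific\\\hline
piecewise linear, $\nu=0$, $\alpha=1/6$ & 1 & $2/3$ & $4/7$\\
linear spline, $\nu=1$, $\alpha=1/6$ & 1 & $8/9$ & $6/7$\\
cubic spline, $\nu=3$, $\alpha=1/6$ & 1 & 1 & 1\\
any $\nu$, fixed $m\ge m_0$ & 1 & $1/3$ & $1/7$
\end{tabular}
\caption{Exponent $\gamma$ of the minimax mean squared error for $p=4$.}
\label{tab}
\end{table}

\section{Discussion}

Theorem~\ref{thm:lower} limits every method of knot selection, whatever its penalty or computing time. When segments are short, allowing each predictor its own knots makes a constant coefficient polynomially harder to estimate. Theorem~\ref{thm:upper} shows that the bound is sharp, without logarithmic factors.

The least favourable coefficients depend on the design. This is immaterial for deterministic predictors. For random predictors our lower bound concerns the conditional risk, and says nothing about a risk that is averaged over the design before the worst case is taken. The estimator uses $m$, $D$, $\nu$, $J$ and $\sigma$, and we have not studied adaptation to them or irregularly spaced conditioners. For Corollary~\ref{cor:varying} we have not proved a matching upper bound.

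\appendix

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:varying}}

We use the method of two fuzzy hypotheses \citep{Ts09}.

\begin{proposition}\label{prop}
Assume (C1), (C2) and $m_0\le m\le n$. There are $\theta_0$ with $\theta_0^2\ge c\sigma^2\rho_J(n,m)$ and two priors on $\Theta_J(m)$, one with $\theta=\theta_0$ and one with $\theta=-\theta_0$, such that the two marginal laws of $y$ are within total variation distance $1/2$. Under both priors, $\beta_2,\ldots,\beta_p$ vanish outside $[m,n-m]$.
\end{proposition}

Any guess of the sign of $\theta$ is then wrong with average probability at least $1/4$, which proves Theorem~\ref{thm:lower}.

For Corollary~\ref{cor:varying}, cut the sample into stretches of length $(\nu+3)m_1$. In the middle of each, put a B-spline $b$ of degree $\nu$ with knots $m_1$ apart, so that $0\le b\le1$ and $\sum_ib(i)^2\ge cm_1$. Apply Proposition~\ref{prop} to each stretch with first predictor $b(i)x_{i,1}$. Draw the signs and the nuisance coefficients independently across stretches, and let $\beta_1=\pm\theta_0b$ on each. All spacing constraints hold. On each stretch, with probability at least $1/4$, the estimate $\hat\beta_1$ is no closer to the true bump than to its negative, and then it incurs squared error at least $\theta_0^2\sum_ib(i)^2$. Summing over the stretches gives the corollary.

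We now prove Proposition~\ref{prop}. By scaling, take $\sigma^2=3$. If $m^{2\nu+3}\ge n$, take $\theta_0=cn^{-1/2}$ and all $\beta_j=0$. Otherwise let $\delta>0$ be a small constant, on which the constants $C$ below do not depend, and put
\[
a=\delta\,(m^{2\nu+3}/n)^{1/(4J+2)},\qquad \theta_0=\delta am^{-\nu-3/2},\qquad \eta=\theta_0m^{1/2}.
\]
Then $\theta_0^2\ge\delta^4\rho_J(n,m)/2$ and
\begin{equation}\label{eq:scales}
\eta\le\delta a,\qquad a\le\delta,\qquad (n/m)\,\eta^2a^{4J}=\delta^{4J+4}.
\end{equation}

\subsection{Splines that imitate the first predictor}

Let $L=(\nu+2)m$ and $N=\lfloor n/L\rfloor-3$, which is positive because $n>m^3$ and $m\ge m_0$. \emph{Cell} $k$ is the interval $I_k=(kL+\frac12,(k+1)L+\frac12]$. For $k=1,\ldots,N$, the vectors attached to cell $k$ are indexed by the $2L$ integers in $I_k\cup I_{k+1}$. Let $h_k$ be the vector equal to $\theta_0x_{i,1}$ on $I_k$ and zero on $I_{k+1}$, so $\|h_k\|\le C\eta$.

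Let $\tau_q=\max I_k+qm$ $(q=1,\ldots,\nu+1)$, and let $\ell_q$ be the Lagrange polynomials of degree $\nu$ for these nodes. For $s\in I_k$ define
\[
\psi_s(u)=\frac1{\nu!}\Big\{(u-s)_+^\nu-\sum_q\ell_q(s)(u-\tau_q)_+^\nu\Big\},
\]
where $u_+^0=1\{u>0\}$. Interpolating $(u-s)^\nu$ in $s$ shows that $\psi_s$ vanishes outside $[s,\tau_{\nu+1}]$. Also $|\psi_s|\le Cm^\nu$. A linear combination of such splines, one from each of several pairwise nonadjacent cells, has its knots in $[m,n-m]$ and at least $m$ apart.

Each cell carries $3J$ \emph{slots}. A slot $e$ has a random \emph{mark}, and the mark determines a vector $v_e$ and a number $\chi_e$. In this subsection all marks are independent.

\emph{Ordinary slots.} There is one slot $e=(l,k)$ for each group $l$. Let $z_i$ be the values of a predictor of group $l$ that satisfies (C2). Fix a smooth $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(0)=1$, and put $f_e(u)=\sum_{i\in I_k}(x_{i,1}/z_i)\phi(u-i)$. The mark is an independent pair $(s,\zeta)$. Here $s$ is uniform on $I_k$, while $\zeta$ is zero with probability $1/2$ and uniform on $[-1,1]$ otherwise. Choose a polynomial $\pi$ with $E\{\pi(\zeta)\zeta^d\}=1\{d=1\}$ for $0\le d\le2J$, and set
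\[
v_e=\big(am^{-\nu-1/2}\zeta\,\psi_s(i)z_i\big)_i,\qquad
\chi_e=\delta(\nu+2)\pi(\zeta)f_e^{(\nu+1)}(s).
\]
Also let $\chi_e'=1$ if $\zeta\ne0$ and $\chi_e'=-1$ otherwise.

\emph{Spare slots.} Each of the other $2J$ slots has a mark $\zeta\sim N(0,1)$. Let $\mathrm{He}_d$ be the Hermite polynomials. Choose a bounded function $\tilde\pi$, for instance a polynomial truncated to $[-1,1]$, with $E\{\tilde\pi(\zeta)\mathrm{He}_d(\zeta)\}=1\{d=1\}$ for $0\le d\le2J$. Set $v_e=\zeta h_k/\delta$ and $\chi_e=\delta\tilde\pi(\zeta)$. Under the two priors these slots will be part of the noise. They are needed only to interpolate between the priors.

In both cases $E\chi_e=0$ and $|\chi_e|\le C\delta$. For a slot $e$ of cell $k$, define the following functions of $w_k\in\mathbf R^{2L}$:
\begin{align*}
&Z_k=\langle h_k,w_k\rangle,\\
&Q_e=E\exp\langle v_e,w_k\rangle-1,\quad \tilde Z_e=E\{\chi_e\exp\langle v_e,w_k\rangle\}&&(e\text{ ordinary}),\\
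&\tilde Z_e=\exp\{-Z_k^2/(2\delta^2)\}\,E\{\chi_e\exp\langle v_e,w_k\rangle\}&&(e\text{ spare}).
\end{align*}
Note that $E\{\chi'_e\exp\langle v_e,w_k\rangle\}=Q_e$.

For $F(w)=\sum_d\langle F_d,w^{\otimes d}\rangle/d!$ with symmetric tensors $F_d$, put $\|F\|_\lambda=\sum_d\lambda^d\|F_d\|/\sqrt{d!}$, where tensors carry the Euclidean norm. A multinomial coefficient of order $d$ with $b$ parts is at most $b^d$, so
\begin{equation}\label{eq:product}
\|F^{(1)}\cdots F^{(b)}\|_1\le\|F^{(1)}\|_{\sqrt b}\cdots\|F^{(b)}\|_{\sqrt b}.
\end{equation}
The \emph{transform} of a signed measure $P$ is $F(w)=e^{-\|w\|^2/2}\int e^{\langle w,y\rangle}dP(y)$. If $P$ has a square integrable density $f$ with respect to the standard normal law, Parseval's identity for Hermite polynomials gives
\begin{equation}\label{eq:parseval}
\|f\|_{L^2}^2=\sum_d\|F_d\|^2/d!\le\|F\|_1^2.
\end{equation}

\begin{lemma}\label{lem:slots}
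For fixed $\lambda$ and small enough $\delta$, with $C$ also depending on $\lambda$,
\[
\|Z_k\|_\lambda\le C\eta,\qquad\|Q_e\|_\lambda\le Ca^2,\qquad\|\tilde Z_e-Z_k\|_\lambda\le C\eta a^{2J}.
\]
\end{lemma}

\begin{proof}
The first bound is immediate, and the second follows from $Ev_e=0$ and $\|v_e\|\le Ca$. For the third, the tensors of $\tilde Z_e$ of orders $0$ and $2,\ldots,2J$ vanish by the choice of $\pi$ and $\tilde\pi$. It suffices to show that the tensor of order one is $h_k$, and that the tensor of order $d$ has norm at most $\sqrt{d!}\,C^d\eta a^{d-1}$.

For a spare slot the tensor is $\delta E(\tilde\pi\,\mathrm{He}_d)(h_k/\delta)^{\otimes d}$. Both claims follow from \eqref{eq:scales} and $E\,\mathrm{He}_d^2=d!$.

For an ordinary slot the tensor is $E(\chi_ev_e^{\otimes d})$. The function $f_e$ is compactly supported inside $I_k$, so $f_e^{(\nu+1)}$ is orthogonal to every $\ell_q$. Taylor's formula then gives $\int f_e^{(\nu+1)}(s)\psi_s(u)\,ds=f_e(u)$. Hence $E(\chi_ev_e)=h_k$.

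For general $d$, let $\Psi(s)=(\psi_s(i)z_i)_i$. As a function of $s$ this is a spline of degree $\nu$ with $\|\Psi^{(q)}\|\le Cm^{\nu+1/2-q}$ for $q\le\nu$. Its $\nu$th derivative jumps at $s=i$ by $\pm z_i$ times the $i$th unit vector. Integrate $\int f_e^{(\nu+1)}\Psi^{\otimes d}\,ds$ by parts $\nu+1$ times. Between integers, the $(\nu+1)$th derivative of $\Psi^{\otimes d}$ has norm at most $C^dm^{d(\nu+1/2)-\nu-1}$, so it contributes at most $C^dm^{d(\nu+1/2)-\nu}$. The jump of the $\nu$th derivative at $i$ is a sum of $d$ tensors. The $b$th of them has $\pm z_i$ times the $i$th unit vector in position $b$, and one-sided limits of $\Psi$ in the other positions. For fixed $b$ these tensors are orthogonal as $i$ varies. The jumps thus contribute at most $C^dm^{1/2}m^{(d-1)(\nu+1/2)}$, which is the same bound. Therefore
\[
\|E(\chi_ev_e^{\otimes d})\|\le C^d\,\delta m^{-1}\,a^dm^{-\nu}=C^d\eta a^{d-1}.\qedhere
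\]
\end{proof}

\subsection{Moment matching under the spacing constraint}

Now regard the $Z_k$, and the $Q_e$ of ordinary slots, as indeterminates. All monomials below have the form $\fm=Q^S\prod_kZ_k^{n_k}$, where $S$ is a set of ordinary slots and $Q^S=\prod_{e\in S}Q_e$. The \emph{weight} of $\fm$ is $2|S|+\sum_kn_k$, and its \emph{support} is the set of cells that occur in it. Write $F[\fm]$ for the coefficient of $\fm$ in a formal series $F$.

A set of ordinary slots is \emph{admissible} if it contains no pair $(l,k),(l,k+1)$. The monomial $\fm$ is \emph{feasible} if adding $n_k$ suitable new ordinary slots to $S$ in each cell $k$ gives an admissible set. A series $F$ \emph{factorizes} if $F[1]=1$ and $F[\fm\fm']=F[\fm]F[\fm']$ whenever the two supports are at distance at least $3$. Multiplication by $\exp(\sum_kt_kZ_k)$ preserves this property.

\begin{lemma}\label{lem:pade}
There is a factorizing polynomial $M$ with the following properties.
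\begin{enumerate}
\item[(i)] Only feasible monomials occur in $M$, and $M[Q^S]=4^{-|S|}$ for admissible $S$.
\item[(ii)] Its coefficients of weight at most $2J$ are bounded in terms of $J$.
\item[(iii)] The series $G=\exp(-\sum_kZ_k)M$ contains no monomial of weight at most $2J$ whose total degree in $Z$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the $J\times J$ matrix whose nonzero entries are
\[
A_{1,1}=1,\qquad A_{b,b+1}=1,\qquad A_{b+1,b}=-1/(4b^2-1)\qquad(1\le b<J).
\]
The leading principal minors of $I+zA$ satisfy $P_0=1$, $P_1=1+z$ and $P_{b+1}=P_b+z^2P_{b-1}/(4b^2-1)$. They are the classical numerators of the diagonal Pad\'e approximants of $e^{2z}$ \citep{BG96}, and a rescaled form of $A$ is familiar from Gauss Runge--Kutta methods \citep{HW96}. Indeed, by the recurrence, the coefficient of $z^{2q+1}/(2q+1)!$ in the odd function $\{e^zP_b(-z)-e^{-z}P_b(z)\}/2$ is $\prod_{i=0}^{b-1}(2i-2q)/(2i+1)$, which is zero for $q<b$. So $P_J(z)/P_J(-z)=e^{2z}+O(z^{2J+1})$, and taking logarithms gives
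\begin{equation}\label{eq:traces}
\tr A=1,\qquad\tr A^d=0\quad(d=3,5,\ldots,2J-1).
\end{equation}

Let $\mathcal K$ be the block matrix indexed by pairs $(v,b)$, with \emph{vertex} $1\le v\le N+1$ and \emph{level} $1\le b\le J$, whose nonzero blocks are
\[
\mathcal K_{k,k+1}=Z_kA,\qquad\mathcal K_{k+1,k}=-I\qquad(k=1,\ldots,N).
\]
For admissible $S$, let $s_v$ count the slots of $S$ in cells $v-1$, $v$ and $v+1$. Let $\mathcal K_S$ be the principal submatrix on the indices with $b\le J-s_v$. Define
\[
M=\sum_{S\text{ admissible}}4^{-|S|}Q^S\det(I+\mathcal K_S).
\]

Consider a permutation that contributes $\prod_kZ_k^{n_k}$ to the determinant. It sends $n_k$ indices from vertex $k$ to vertex $k+1$, and hence equally many back. Counting the indices that leave vertex $k$ gives $n_{k-1}+n_k\le J-s_k$ whenever $n_k>0$. We may therefore add the new slots from left to right: in cell $k$ at most $s_k+n_{k-1}$ groups are excluded, and at least $n_k$ remain. This proves (i). The permutation moves only indices at vertices $k$ and $k+1$ with $n_k>0$, and the indices present there depend only on the slots of $S$ in cells $k-1,\ldots,k+2$. This gives (ii) and factorization.

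The part of degree $d$ of $\log\det(I+\mathcal K_S)$ is $-\tr(\mathcal K_S^{2d})/(2d)$, a sum over closed walks with $d$ steps to the right and $d$ to the left. A left step keeps the level. A right step changes the level by one, unless it uses $A_{1,1}$. When $d$ is odd, a closed walk of $\mathcal K$ must therefore use $A_{1,1}$. If it also visits an index deleted in $\mathcal K_S$, it reaches a level of at least $J-|S|+1$, so $d\ge2(J-|S|)+1$.

For odd $d\le2(J-|S|)$ we may thus replace $\mathcal K_S$ by $\mathcal K$. The trace is then $\tr A^d$ times a polynomial in $Z$. By \eqref{eq:traces}, the part of degree $d$ is $\sum_kZ_k$ for $d=1$ and zero for the other such $d$. Subtracting $\sum_kZ_k$ and exponentiating proves (iii).
\end{proof}

For $t\in[-1,1]^N$ put $M_t=\exp(\sum_kt_kZ_k)\,G$. By (iii), at $t=\pm(1,\ldots,1)$ the series $M_t$ agrees with $M(\pm Z,Q)$ up to weight $2J$. In particular it then has no infeasible monomials of such weight.

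\subsection{Construction of the priors}

Let $\xi_{l,k}$ $(l\le J,\ k\le N+1)$ be independent fair bits. Put $H_e=\xi_{l,k}(1-\xi_{l,k+1})$ for $e=(l,k)$, and $H_e=1$ for spare slots. The ordinary slots with $H_e=1$ form an admissible set, which contains a given admissible $S$ with probability $4^{-|S|}$.

A monomial is \emph{connected} if consecutive cells of its support differ by at most $2$. A \emph{pattern} is a connected monomial $\fg=Q^S\prod_kZ_k^{n_k}$ of weight at most $2J$, with $S$ admissible and $\sum_kn_k\ge1$. Its support has diameter at most $4J-2$, and each cell is in the support of at most $C_0=C_0(J)$ patterns. For each pattern, fix a set $S'$ disjoint from $S$ with $n_k$ slots in cell $k$. If $\fg$ is feasible, take ordinary slots such that $S\cup S'$ is admissible. Otherwise take spare slots. We say that $\fg$ \emph{uses} $S\cup S'$, and put
\[
H_\fg=\prod_{e\in S\cup S'}H_e,\qquad\chi_\fg=\prod_{e\in S}\chi'_e\prod_{e\in S'}\chi_e.
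\]

Independently of everything else, each cell votes for at most one pattern, choosing each pattern whose support contains it with probability $1/C_0$. A pattern is \emph{elected} if all cells of its support vote for it. Elected patterns have disjoint supports. Let $U_k$ consist of the bits $\xi_{l,k}$ and the vote of cell $k$, if any, and let $U=(U_k)$.

We choose bounded numbers $\omega_\fg(t)$ below. Conditionally on $U$, give the marks the density
\begin{equation}\label{eq:tilt}
\prod_{\fg\text{ elected}}\{1+\omega_\fg(t)H_\fg\chi_\fg\}
\end{equation}
with respect to their independent law. Since $E\chi_\fg=0$ and $|\chi_\fg|\le C\delta$, for small $\delta$ this is a probability density with all factors in $[1/2,3/2]$. Let
\[
Y_k=-t_kh_k+\sum_{e\text{ in cell }k}H_ev_e+\varepsilon_k,\qquad
\varepsilon_k\sim N(0,\ I-2J\delta^{-2}h_kh_k^T),
\]
with independent $\varepsilon_k$. The covariance is positive definite for small $\delta$ by \eqref{eq:scales}. Define the polynomial
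\[
\Phi_U=\sum_{\mathcal F}\ \prod_{\fg\in\mathcal F}\omega_\fg(t)H_\fg\,\fg\ \prod_{e}(1+H_eQ_e),
\]
where $\mathcal F$ runs over all sets of elected patterns and $e$ over the ordinary slots not used by $\mathcal F$. Let $\tilde\Phi_U$ be the same expression with the factor $\prod_kZ_k^{n_k}$ of each pattern replaced by $\prod_{e\in S'}\tilde Z_e$. Expanding \eqref{eq:tilt} shows that the law of $Y=(Y_1,\ldots,Y_N)$ given $U$ has transform
\begin{equation}\label{eq:transform}
\exp\Big(-\sum_kt_kZ_k\Big)\tilde\Phi_U.
\end{equation}

Patterns are connected, so $\Phi_U$ factorizes. The coefficient $\Phi_U[\fm]$ depends on $U$ only through $U_k$ and $U_{k+1}$ with $k$ in the support of $\fm$. Hence $E\Phi_U$ factorizes too. For a pattern $\fg$,
\begin{multline*}
E\Phi_U[\fg]=\omega_\fg\,\pr(\fg\text{ elected})\,EH_\fg\\
+\text{a polynomial in the }\omega_{\fg'}\text{ with }\fg'\text{ a proper divisor of }\fg,
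\end{multline*}
and the multiplier of $\omega_\fg$ is at least $(4C_0)^{-2J}$. We define $\omega_\fg(t)$, by induction on the weight, so that $E\Phi_U[\fg]=M_t[\fg]$. It is a polynomial in the $t_k$ with $k$ in the support of $\fg$, and its degree and coefficients are bounded in terms of $J$ alone. We claim that
\begin{equation}\label{eq:match}
E\Phi_U[\fm]=M_t[\fm]\quad\text{for every $\fm$ of weight at most $2J$}.
\end{equation}
By factorization it suffices to check connected monomials that are not patterns. If $S$ is not admissible, both sides vanish. If $\fm=Q^S$ with $S$ admissible, both equal $4^{-|S|}$.

Now let $t=\pm(1,\ldots,1)$. We show by induction that $\omega_\fg(t)=0$ for every infeasible pattern $\fg$. By the induction hypothesis, a nonzero contribution of proper divisors to $\Phi_U[\fg]$ would assign to the factors of $\fg$ distinct ordinary slots with $H_e=1$. That would make $\fg$ feasible. So there is no such contribution, and $M_t[\fg]=0$ forces $\omega_\fg(t)=0$.

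At these two values of $t$ the spare marks are therefore standard normal and independent of everything else. Together with $\varepsilon_k$, they contribute standard normal noise to $Y_k$. Extend each $Y_k$ by zeros to $\mathbf R^n$, and let $y=Y_0+\sum_{k=1}^NY_k$. Here $Y_0$ is an independent vector of independent normal coordinates, with variances in $[1,3]$ chosen to bring every noise variance to $3$. Its mean is $\mp\theta_0x_{i,1}$ at the at most $4L$ indices outside $I_1\cup\cdots\cup I_N$, and zero elsewhere.

Then $y$ follows \eqref{eq:model} with $\theta=\mp\theta_0$. The chosen predictor of group $l$ has coefficient
\[
am^{-\nu-1/2}\sum_kH_{(l,k)}\,\zeta_{(l,k)}\,\psi_{s_{(l,k)}},
\]
and the other nuisance coefficients are zero. These are the two priors on $\Theta_J(m)$. The two laws of $Y_0$ are within total variation distance $C\eta\le C\delta^2$. It remains to compare the two laws of $Y$.

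\subsection{Fisher information along the path}

Fix $t$ and a cell $k$, and write $\partial_k=\partial/\partial t_k$. Let $U^{(k)}$ collect the $U_{k'}$ with $|k'-k|>4J$, and let $\Lambda$ be the set of cells within distance $8J+1$ of $k$. With $p_t$ denoting densities, define
\[
\Delta_k=\partial_k\log p_t(Y\mid U^{(k)}).
\]
The law of $U$ does not depend on $t$, so $E\Delta_k=0$ and $E(\Delta_k\mid Y)=\partial_k\log p_t(Y)$.

Given $U$, the density of $Y$ is a product over \emph{clusters}, namely the supports of elected patterns and the remaining single cells. The clusters that contain a cell outside $\Lambda$, and their factors, are determined by $U^{(k)}$ and do not involve $t_k$. These factors cancel in $\Delta_k$. Hence $\Delta_k$ is a function of $Y_\Lambda$ and of the components of $U^{(k)}$ within bounded distance of $k$. The sequence $(U_k,Y_k)$ has a range of dependence bounded in terms of $J$. By Jensen's inequality,
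\begin{equation}\label{eq:fisher}
E\Big\{\sum_k\partial_k\log p_t(Y)\Big\}^2\le E\Big(\sum_k\Delta_k\Big)^2\le C\sum_kE\Delta_k^2.
\end{equation}

\begin{lemma}\label{lem:score}
For small enough $\delta$, $E\Delta_k^2\le C\eta^2a^{4J}$.
\end{lemma}

\begin{proof}
Condition on $U^{(k)}$. Being a function of $Y_\Lambda$, the variable $\Delta_k$ is also the score of the marginal density $q_t$ of $Y_\Lambda$. At most $|\Lambda|$ factors of \eqref{eq:tilt} involve $\Lambda$, and each is at least $1/2$. Under the independent law, all ordinary slots in $\Lambda$ have $\zeta=0$ with probability $2^{-J|\Lambda|}$. Hence $q_t\ge c\varphi$, where $\varphi$ is the normal density with mean $(-t_{k'}h_{k'})_{k'\in\Lambda}$ and identity covariance. The ratio $\partial_kq_t/\varphi$ grows at most exponentially, so it is square integrable under $\varphi$. Translating the mean of $\varphi$ to zero and using \eqref{eq:parseval} and \eqref{eq:transform}, we get
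\begin{equation}\label{eq:local}
E(\Delta_k^2\mid U^{(k)})\le C\int\frac{(\partial_kq_t)^2}{\varphi}
\le C\big\|(\partial_k-Z_k)E(\tilde\Phi_U\mid U^{(k)})\big\|_1^2.
\end{equation}
Here $w_{k'}=0$ outside $\Lambda$, so all $Z$, $\tilde Z$ and $Q$ vanish there. The expression in the norm is a polynomial whose number of variables, degree and coefficients are bounded. By Lemma~\ref{lem:slots} and \eqref{eq:product}, replacing $\tilde\Phi_U$ by $\Phi_U$ changes the norm by at most $C\eta a^{2J}$.

Every monomial of $(\partial_k-Z_k)E(\Phi_U\mid U^{(k)})$ contains a factor $Z$, because every pattern does. We show that every such monomial also has weight at least $2J+1$. With $\Gamma_U=\exp(-\sum_{k'}t_{k'}Z_{k'})\Phi_U$, we have
\[
(\partial_k-Z_k)E(\Phi_U\mid U^{(k)})=\exp\Big(\sum_{k'}t_{k'}Z_{k'}\Big)\,\partial_kE(\Gamma_U\mid U^{(k)}).
\]
So it suffices that $E(\Gamma_U[\fm]\mid U^{(k)})$ be free of $t_k$ whenever $\fm$ has weight at most $2J$.

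The series $\Gamma_U$ factorizes, and $\Gamma_U[\fm]$ involves only $t_{k'}$, $U_{k'}$ and $U_{k'+1}$ with $k'$ in the support of $\fm$. We may thus assume that $k$ is in the support. Write $\fm=\fm'\fm''$, where $\fm'$ is the connected component containing $k$. Then $\Gamma_U[\fm'']$ is free of $t_k$. The factor $\Gamma_U[\fm']$ is independent of the pair $(U^{(k)},\Gamma_U[\fm''])$, and by \eqref{eq:match} its mean is $G[\fm']$, which is free of $t$. This proves the claim.

A remaining monomial of degree $d\ge1$ in $Z$ has norm at most $C\eta^da^{2|S|}$. Since $\eta\le a$ and $d+2|S|\ge2J+1$, this is at most $C\eta a^{2J}$. The lemma follows from \eqref{eq:local}.
\end{proof}

By \eqref{eq:fisher}, Lemma~\ref{lem:score} and \eqref{eq:scales}, the Fisher information of $Y$ along the path $t=(\tau,\ldots,\tau)$, $-1\le\tau\le1$, is at most $CN\eta^2a^{4J}\le C\delta^{4J+4}$. The total variation distance between the endpoints is at most half the integral of the square root of this information. Including $Y_0$, the two laws of $y$ are within distance $C\delta^2$, which is at most $1/2$ for small $\delta$. This proves Proposition~\ref{prop}.\qed

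\section{Proof of Theorem~\ref{thm:upper}}

We return to the notation of Section~\ref{sec:alg}. Take $\sigma=1$, and take $m_0$ so large that $h\ge2(D+1)$. Put $\kappa=m^{-\nu-3/2}$ and $g_i=\sum_{j\ge2}\beta_j(i)x_{i,j}$.

There are $N_0=\lfloor n/(Khr)\rfloor\ge n/(2m)$ complete windows and fewer than $2N_0Kh$ runs. Since $K\le4p^2$, (C3) allows at most $N_0h/4$ irregular runs. A discarded window has more than $h/2$ of them, so the number $N$ of kept windows is at least $n/(4m)$.

Call a run, piece or block \emph{clean} if the closed interval it spans contains no knot. A window spans a length less than $m$, so it contains at most one knot of each group. At least $J+1$ of its $2J+1$ blocks are therefore clean.

\begin{lemma}\label{lem:block}
Let $q_k=EV_k$. Then $0\le q_k\le1$ and
\[
|E\{W_k(T_k-\theta)\}|\le C\kappa\sqrt{q_k},\qquad E\{W_k^2(T_k-\theta)^2\}\le C/m.
\]
For a clean block, $q_k=0$ and $T_k$ is normal with mean $\theta$ and variance at most $C/m$.
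\end{lemma}

\begin{proof}
The statistics $T_k$ and $W_k$ use disjoint observations, so they are independent. The first is normal with variance at most $C/m$; write its mean as $\theta+b$. With $\mu=\|\Pi g\|$, a Gaussian integral gives $EW_k=e^{-\mu^2/4}$. For a clean block, $b=\mu=0$. We show that in every block
\begin{equation}\label{eq:bias}
|b|\le C\kappa\mu.
\end{equation}
The lemma then follows, since $W_k$ is nonnegative and bounded, and $\mu^2e^{-\mu^2/4}\le4(1-e^{-\mu^2/4})=4q_k$.

Suppose that the group of predictor $j$ has a knot $s$ in the middle piece. Let $\beta_j^-$ and $\beta_j^+$ be the polynomials to its left and right, and write
\[
\beta_j^+(u)-\beta_j^-(u)=\sum_{d=\nu}^D\delta_{j,d}(u-s)^d.
\]
Let $\bar\delta$ be the largest $|\delta_{j,d}|$ over all such $j$ and all $d$, or zero if there is no such $j$. A clean regular run gives an unbiased estimate of $\theta$. Each of the at most $J$ other regular runs has bias at most $C\bar\delta$. Thus $|b|\le C\bar\delta/m$.

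Each side of the middle piece has $J+1$ pieces, so each side has a clean one. Write the projection of $g$ on $\mathcal P_0$ as $\sum_{j=1}^pP_j(i)x_{i,j}$. On a clean piece, the projection of $g$ on $\mathcal P_1$ equals $g$. Applying regularity to each regular run of the clean piece on the left or right gives, for $j$ as above,
\[
\mu^2\ge B^{-2}\sum_{i_0}\{\beta_j^\pm(i_0)-P_j(i_0)\}^2,
\]
where $i_0$ runs over the first indices of these runs. There are $h'\ge h/2$ such indices. Put $h''=\lfloor h'/(D+1)\rfloor\ge cm$. Taking every $h''$th index yields $h''$ disjoint $(D+1)$-tuples, each with gaps at least $h''$. Lagrange interpolation on the tuple with the smallest sum of squares shows that $|\beta_j^\pm-P_j|\le C\mu m^{-1/2}$ on $[s-m,s+m]$. The same bound, with another constant, holds for $\beta_j^+-\beta_j^-$. By equivalence of norms on polynomials of degree $D$, $|\delta_{j,d}|\le C\mu m^{-1/2-d}$. Since $d\ge\nu$, this proves \eqref{eq:bias}.
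\end{proof}

Let $e_s=\avg q_{k_1}\cdots q_{k_s}$, so that $e_0=1$ and $e_{J+1}=0$. If $q_{k_1}\cdots q_{k_s}>0$, more than half of the other blocks in the window are clean. Hence $d_s=E\hat d_s$ satisfies $d_s\ge e_s/2$. Distinct blocks are independent, so Lemma~\ref{lem:block} and the Cauchy--Schwarz inequality give
\[
|E(\hat t_s-\theta\hat d_s)|\le C\kappa\avg\big(\sqrt{q_{k_0}}\,q_{k_1}\cdots q_{k_s}\big)\le C\kappa\sqrt{e_se_{s+1}}.
\]
Put
\[
\mathcal E_1=\max_s|\hat t_s-\theta\hat d_s-E(\hat t_s-\theta\hat d_s)|,\qquad \mathcal E_2=\max_s|\hat d_s-d_s|.
\]
The windows are independent and $V_k$ and $W_k$ are bounded, so $E\mathcal E_1^2\le C/n$, $E\mathcal E_2^2\le C/N$ and $E\mathcal E_2^4\le C/N^2$.

Let $a=(1+n\kappa^2)^{-1/(4J+2)}$ and $\rho=\rho_J(n,m)$. Then $\rho=n^{-1}a^{-4J}$ and $\kappa^2a^2\le\rho$, and the threshold in Step 3 is $a^{2s}/4$. On the event $\hat s=s<J$ we have $\hat d_s\ge a^{2s}/4$, $e_s\le2(\hat d_s+\mathcal E_2)$ and $e_{s+1}\le2(a^{2s+2}+\mathcal E_2)$. Therefore
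\[
e_se_{s+1}/\hat d_s^{\,2}\le Ca^2(1+a^{-2J}\mathcal E_2)^2.
\]
This also holds when $\hat s=s=J$, because $e_{J+1}=0$. Whenever $\hat s$ exists, it follows that
\[
(\hat\theta-\theta)^2\le Ca^{-4J}\mathcal E_1^2+C\kappa^2a^2(1+a^{-4J}\mathcal E_2^2).
\]
The right side has mean at most $C\rho(1+\kappa^2m)\le C\rho$.

If $\hat s$ does not exist, then $\hat d_0<1/4$ although $d_0\ge1/2$. This has probability at most $C/N^2$. Clean blocks are a majority in each window, so the error of the median is at most the largest $|T_k-\theta|$ over the clean blocks of its window. That error has fourth moment at most $C/m^2$. By the Cauchy--Schwarz inequality, this event contributes at most $C/(mN)\le C\rho$ to the risk.\qed

\end{document}
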